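# Smart PAC-Learners Without the Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Darnstädt and Simon proved that "smart" PAC-learners exist. For any prior on the domain distributions, some learner that is not told the distribution performs, for most distributions, almost as well as the best learner that is. Their proof analyzes several zero-sum games and obtains a randomized learner from the Minimax Theorem. We give a direct proof. Each hypothesis receives a penalty that measures how often the specialized learners would fail on the observed points if that hypothesis were the target, and the learner returns a consistent hypothesis of least penalty. The analysis is a single chain of three inequalities. The learner is deterministic, and the bound is slightly sharper than the original one.

## 1 Introduction

We consider proper PAC-learning of a finite class $\mathcal H$ over a finite domain $X$ from $m$ labeled examples. Let $\delta_D^*$ be the smallest probability of missing accuracy $\varepsilon$ that a learner who knows the domain distribution $D$ can guarantee for all target concepts. A learner who does not know $D$ is granted accuracy $2\varepsilon$. Her failure probability divided by $\delta_D^*$ is called her *performance ratio*.

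Darnstädt and Simon [3, Theorem 10] showed the following. For every probability measure $\mu$ on the domain distributions and all $c>1$, $\gamma>0$, there is a randomized learner such that, for each target concept, the distributions with performance ratio at least $2c$ have $\mu$-measure less than $1/c+\gamma$.

**Our main result:** We give a short proof of this theorem, in a slightly stronger form (Theorem 3). The learner is deterministic, one learner serves all values of $c$, and the measure is at most $1/c$.

The idea is as follows. If the returned hypothesis is consistent but far from the target, then a specialized learner, who sees the same labels for both, fails on one of the two. So our loss is at most the penalty of the target plus the penalty of the returned hypothesis. The target is itself consistent, so the least-penalty rule makes the second term no larger than the first.

**Relation of our Work to the Original Proof:** The only earlier proof we know is the game-theoretic one of [3] (see [11] for the conference version). Before its final use of Markov's inequality, it has four stages:

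1. Learning under a fixed distribution is cast as a game and dualized.
2. Strategies are translated to and from a second game, played after the sample is drawn.
3. Sampling from the posterior is shown to do well against each prior on the targets.
4. Distributions with small $\delta_D^*$ are cut off, and the Minimax Theorem is applied to an averaged game in order to remove the prior on the targets.

We need none of these stages. The least-penalty rule handles all targets at once, so no prior on the targets is ever introduced. We keep from [3] the weighting by $1/\delta_D^*$, the triangle inequality, a routine measurability check, and Markov's inequality.

Our Lemma 1 is the classical two-point argument, familiar from Le Cam [10] and related to the packing bound of Benedek and Itai [2]. The same triangle inequality is applied to two posterior draws in [3, Lemma 5]. Ranking consistent hypotheses by a score computed from unlabeled points is also a known principle; see, for example, Balcan and Blum [1]. Our contribution is the choice of the penalty and the observation that minimizing it replaces the game theory.

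**Relation of our Work to Later Results:** Darnstädt, Simon and Szörényi [4], strengthening [5], showed that "most distributions" cannot be replaced by "all distributions"; see also [8]. Dughmi and Pour [6,7] obtain guarantees for all distributions by competing only with error rates that can be certified from unlabeled data, using quadratically more examples. Here we keep the benchmark and the sample size of [3].

**Structure of the paper:** Section 2 fixes the notation. Section 3 contains the one fact we need about a fixed distribution. Sections 4.1 and 4.2 construct the learner and complete the proof. Section 4.3, which the proof does not use, shows two respects in which the theorem cannot be improved. Section 5 lists open problems.

## 2 Notations

- $X$ is a finite domain, and $\mathcal H=\{h_1,\dots,h_N\}$ is a class of functions $X\to\{0,1\}$. The accuracy $\varepsilon>0$ and the sample size $m\ge1$ are fixed.
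- $\Delta$ is the simplex of all distributions $D$ on $X$, equipped with its Borel sets.
- $g\oplus h$ is the set of points on which $g$ and $h$ differ. The distance $D(g\oplus h)$ satisfies the triangle inequality.
- For $x\in X^m$, the vector $h(x)\in\{0,1\}^m$ lists the labels assigned by $h$. The *version space* of a labeled sample $(x,b)$ is $\{h\in\mathcal H: h(x)=b\}$.
- A *learning function* is a map $\mathcal L:X^m\times\{0,1\}^m\to\mathcal H$. It is *consistent* if it returns a member of the version space whenever there is one. There are only finitely many learning functions.
- A *strategy* $p$, or randomized learner, is a probability vector over the learning functions. A learning function is identified with the strategy concentrated on it.
- The *failure rate* of $p$ at accuracy $\alpha$ on target $h$ is
$$A_D^{\alpha}(p,h):=\Pr_{x\sim D^m,\ \mathcal L\sim p}\big[D(\mathcal L(x,h(x))\oplus h)>\alpha\big].$$
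- The benchmark is
$$\delta_D^*:=\min_p\max_{h\in\mathcal H}A_D^{\varepsilon}(p,h).$$
This is the minimum of a continuous function of $p$ on a compact set.
- The *performance ratio* is $R_D(p,h):=A_D^{2\varepsilon}(p,h)/\delta_D^*$ on the set $\Delta_+:=\{D:\delta_D^*>0\}$. As in [3], it is set to $0$ outside $\Delta_+$.

In the matrix notation of [3], $R_{D_z}(p,h_j)$ is written $p^\top R_j^{(z)}$.

## 3 Two Targets Under a Fixed Distribution

We split the failure rate of a strategy $p$ into the contributions of the individual samples. For $x\in X^m$ and $h\in\mathcal H$, let
$$w_D^p(x,h):=D^m(x)\cdot\Pr_{\mathcal L\sim p}\big[D(\mathcal L(x,h(x))\oplus h)>\varepsilon\big],$$
so that $\sum_x w_D^p(x,h)=A_D^\varepsilon(p,h)$.

**Lemma 1** *Let $g,h\in\mathcal H$ and $x\in X^m$ satisfy $g(x)=h(x)$. Then, for every distribution $D$ and every strategy $p$,*
$$D^m(x)\cdot\mathbf 1\big[D(g\oplus h)>2\varepsilon\big]\ \le\ w_D^p(x,g)+w_D^p(x,h).\tag{1}$$

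PROOF. We may assume that $D(g\oplus h)>2\varepsilon$. Every learning function gives the same output on $(x,g(x))$ as on $(x,h(x))$. By the triangle inequality, this output is at distance more than $\varepsilon$ from $g$ or from $h$. Hence the probabilities occurring in $w_D^p(x,g)$ and $w_D^p(x,h)$ add up to at least $1$. $\square$

**Remark 2** The convention $R_D=0$ outside $\Delta_+$ conceals no failures of a consistent learner. If $\delta_D^*=0$, then an optimal $p$ makes the right-hand side of (1) vanish. Taking $g=\mathcal L(x,h(x))$ and summing over $x$ gives $A_D^{2\varepsilon}(\mathcal L,h)=0$ for every consistent $\mathcal L$ and every $h$.

## 4 Smart PAC-Learners

### 4.1 Choosing the Specialized Learners

We want to integrate (1) over $D$, so we need an almost optimal strategy that depends measurably on $D$. Fix $\tau>0$, and let $p_1,p_2,\dots$ enumerate the strategies with rational entries. These are dense among all strategies, so
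$$\delta_D^*=\inf_n\max_h A_D^\varepsilon(p_n,h).$$
For $D\in\Delta_+$, let $p(D)$ be the first strategy in this list such that
$$\sum_x w_D^{p(D)}(x,h)\le(1+\tau)\,\delta_D^*\qquad\text{for all }h\in\mathcal H.\tag{2}$$

For fixed $p,x,h$, the map $D\mapsto w_D^p(x,h)$ is Borel, being a polynomial times a finite linear combination of indicators of halfspaces. Failure rates are Borel for the same reason, and hence so are the countable infimum $\delta_D^*$ and the ratios $R_D(p,h)$. It follows that each set $\{D\in\Delta_+:p(D)=p_n\}$ is Borel, and therefore so is the map $D\mapsto w_D^{p(D)}(x,h)$.

### 4.2 The Least-Penalty Learner

Let $\mu$ be a probability measure on $\Delta$. Define the *penalty* of $h$ on $x$ by
$$s(x,h):=\int_{\Delta_+}\frac{w_D^{p(D)}(x,h)}{\delta_D^*}\,d\mu(D).$$
The learning function $\mathcal L_\tau$ is given by the following rule:

> On input $(x,b)$, return a hypothesis $g$ in the version space that minimizes $s(x,g)$.

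Ties go to the smallest index, and $h_1$ is returned if the version space is empty.

**Theorem 3** *For every probability measure $\mu$ on $\Delta$, there is a consistent learning function $\mathcal L$ such that, for every $h\in\mathcal H$,*
$$\mathbb E_{D\sim\mu}\big[R_D(\mathcal L,h)\big]\le2.\tag{3}$$
*Consequently, for every $h\in\mathcal H$ and all $c>1$, $\gamma>0$,*
$$\mu\big(\{D\in\Delta:\ R_D(\mathcal L,h)\ge2c\}\big)\ \le\ \frac1c\ <\ \frac1c+\gamma.\tag{4}$$

PROOF. Fix a target $h$ and put $g_x:=\mathcal L_\tau(x,h(x))$. This hypothesis does not depend on $D$ and agrees with $h$ on $x$. Moreover, $s(x,g_x)\le s(x,h)$, because $h$ lies in the version space. Applying (1) with $p=p(D)$, we get
$$
\begin{aligned}
\mathbb E_{D\sim\mu}\big[R_D(\mathcal L_\tau,h)\big]
&=\sum_x\int_{\Delta_+}\frac{D^m(x)\,\mathbf 1[D(g_x\oplus h)>2\varepsilon]}{\delta_D^*}\,d\mu(D)\\
&\overset{(1)}{\le}\sum_x\big(s(x,g_x)+s(x,h)\big)
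\ \le\ 2\sum_x s(x,h)
\ \overset{(2)}{\le}\ 2(1+\tau).
\end{aligned}
$$
Since there are finitely many learning functions, one of them occurs infinitely often among $\mathcal L_1,\mathcal L_{1/2},\mathcal L_{1/3},\dots$. It satisfies (3) for every $h$, and Markov's inequality gives (4). $\square$

Inequality (4) is Theorem 10 of [3], with the mixed strategy concentrated on $\mathcal L$. The proof is therefore complete.

### 4.3 Limits to Further Improvement

The exceptional set in (4) may depend on the target, just as in [3, Theorem 10]. We now show that this dependence and the constant in (3) are both unavoidable, even for randomized learners. The example uses coordinate projections under product distributions, in the spirit of the separations in [4,8,9].

**Proposition 4** *Let $N\ge2$, $X=\{0,1\}^N$, $h_j(x)=x_j$, $m=1$, $\varepsilon=1/4$ and $0<\eta\le1/8$. There are probability measures $\mu_1,\mu_2$ on $\Delta$ such that every strategy $p$ satisfies:*

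*(a)* $\ \max_h\mathbb E_{D\sim\mu_1}[R_D(p,h)]\ge2(1-\eta)(1-2/N)$;

*(b)* $\ \mu_2\big(\{D:\max_hR_D(p,h)\ge1/(2\eta)\}\big)\ge1-4/(\eta N)$.

PROOF. For $\theta\in\{0,1\}^N$, let $D_\theta$ be the distribution obtained by flipping each bit of $\theta$ independently with probability $\eta$. For $j\ne k$,
$$D_\theta(h_j\oplus h_k)=\begin{cases}2\eta(1-\eta)\le\varepsilon&\text{if }\theta_j=\theta_k,\\ 1-2\eta(1-\eta)>2\varepsilon&\text{otherwise.}\end{cases}$$
A learner who knows $\theta$ can answer the label $b$ with some $h_k$ such that $\theta_k=b$, if there is one. She succeeds unless the bit of the target was flipped, so $\delta^*_{D_\theta}\le\eta$.

If $\theta$ is not constant, then Lemma 1, applied at the all-zero point, gives $\delta^*_{D_\theta}>0$. If $\theta$ is constant, then no strategy ever fails. In both cases,
$$R_{D_\theta}(p,h)\ge A^{2\varepsilon}_{D_\theta}(p,h)/\eta.\tag{5}$$

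(a) Let $\mu_1$ be uniform on the distributions $D_\theta$. Draw $\theta$ uniformly and $x\sim D_\theta$. Independently, draw a uniform index $j$ and $\mathcal L\sim p$, and write $h_k=\mathcal L(x,x_j)$. The event $k=j$ requires $h_j\in\{\mathcal L(x,0),\mathcal L(x,1)\}$, so it has probability at most $2/N$.

Given $(x,j,\mathcal L)$, the vector $\theta$ has distribution $D_x$. Hence, if $k\neq j$, then $\theta_k\ne\theta_j$ with conditional probability at least $2\eta(1-\eta)$. The failure rate at accuracy $2\varepsilon$, averaged over $\theta$ and $j$, is therefore at least $2\eta(1-\eta)(1-2/N)$. Now apply (5).

(b) Let $\mu_2$ be uniform on $D_{e_1},\dots,D_{e_N}$, where the $e_j$ are the unit vectors, and let $D_0$ correspond to $\theta=0$. Under $D_{e_j}$, only $h_j$ itself is within distance $2\varepsilon$ of $h_j$. Since $D_{e_j}(x)\le D_0(x)/\eta$,
$$\sum_{j=1}^N\big(1-A^{2\varepsilon}_{D_{e_j}}(p,h_j)\big)\le\frac1\eta\,\mathbb E_{x\sim D_0,\ \mathcal L\sim p}\Big[\,\big|\{j:\mathcal L(x,x_j)=h_j\}\big|\,\Big]\le\frac2\eta.$$
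Thus $A^{2\varepsilon}_{D_{e_j}}(p,h_j)\ge1/2$ for all but at most $4/\eta$ indices $j$. Apply (5) again. $\square$

As $\eta\to0$ and $\eta N\to\infty$, the bound in (a) tends to $2$. In (b), the ratio for the worst target tends to infinity on a set of measure tending to $1$.

## 5 Open Problems

- The penalty is an integral over almost optimal specialized learners, and we make no claim that it can be computed efficiently. Find natural classes and measures $\mu$ for which it can be minimized in polynomial time.
- Proposition 4 concerns proper learners. Determine whether hypotheses from outside $\mathcal H$ allow a constant smaller than $2$ in (3).
- The proof uses the fact that the target lies in the version space. Find a counterpart of the least-penalty rule for noisy labels.
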